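# Limits of Trading Social Welfare for Agreement via Information Design in Homogeneous Linear-Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer who informs players about their payoffs raises social welfare but also drives their actions apart. For homogeneous linear-quadratic-Gaussian games, Sezer, Khazaei and Eksin [1] found a weight on agreement below which full disclosure is the best public signal. In this note, we bound how much better private signals can do when the prior is exchangeable with finite variance, but not necessarily Gaussian. Suppose the designer wants a fraction $w$ of the welfare gap between announcing the average state and disclosing everything. Public signals then incur a fraction $w$ of the full-disclosure disagreement. We show that hiding each player's state among shared decoys incurs at most $\frac54w^2$. For supermodular games with an even number of players, a binary prior determines the best possible constant in this bound. We also find a weight above which full disclosure is never optimal unless the state is common, and show that it is sharp for an even number of players. For vector states and large populations, the worst-case trade-off is exactly an infinite polygon for small $w$, and for all $w$ when interaction is absent or strongly complementary. For i.i.d. scalar states, the trade-off converges to the Gaussian curve $w^2$ if and only if the prior is infinitely divisible. Both limits hold the aggregate strength of interaction fixed.

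## 1 Introduction

An information designer influences a game by choosing what each player learns about an unknown payoff state. The designer often cares about similarity of actions as well as efficiency. A grid operator, for instance, may want consumers to respond to their own needs while keeping consumption even across them. These goals conflict when players have different states, because well-informed players then act differently.

Sezer, Khazaei and Eksin [1] study this conflict in linear-quadratic-Gaussian (LQG) games. They show that no disclosure maximizes agreement. For homogeneous games with interaction coefficient $h\in(0,1)$, they show that full disclosure is optimal among public signals if the weight $\lambda$ on agreement is below $\frac{1-h}{2-h}$. Their numerical solutions indicate that private signals do better. In this note, we ask how much better, whether their threshold can be extended to private signals, and how much the answers depend on the Gaussian prior.

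**Contributions:** All results concern homogeneous games and priors with finite variance.

**1)** Below the threshold of [1], we find the largest ratio of the optimal value to the full-disclosure value. A Gaussian prior attains it (Proposition 1).

**2)** For every exchangeable prior, we construct signals whose disagreement is at most $5/4$ times the Gaussian benchmark $w^2$ (Theorem 1). For an even number of players, our constant is the best possible when $h\le0$, and no constant below $9/8$ is possible when $h\ge0$ (Theorem 2).

**3)** For every $h$ and an even number of players, we find the largest weight at which full disclosure can be optimal among all information structures, over exchangeable priors without a common state (Theorem 3).

**4)** We give two large-population results at a fixed aggregate strength of interaction. For vector states, our construction is worst-case optimal for small $w$, and for all $w$ when interaction is absent or strongly complementary (Theorem 4). For i.i.d. scalar states, the Gaussian curve is attained exactly by the infinitely divisible priors (Theorem 5).

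**Other related literature:** The semi-definite program used in [1] is developed by Miyashita and Ui [2]. Bergemann, Heumann and Morris [3] characterize symmetric Gaussian outcomes with aggregate and idiosyncratic shocks, and the Gaussian signals in Section 2.3 are of their form. Smolin and Yamashita [4] solve symmetric linear-quadratic design problems for all priors when the state is common, and for Gaussian priors when it is not. Our theorems address individual states with non-Gaussian priors.

Several of our tools have precedents. Arieli et al. [5] use orthogonal projections to bound disagreement about a common binary state. Lists of fictitious types appear in [6], where they help encrypt public messages. The condition on characteristic functions behind Theorem 5 is known from linear estimation [7]. The polygon in Theorem 4 is an analogue of Bollobás's bound on clique densities [8], and we use his style of symmetrization in the case without interaction.

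### 1.1 Notation

For a profile $z=(z_1,\dots,z_n)$, we write $\bar z=\frac1n\sum_iz_i$ and $\tilde z_i=z_i-\bar z$. We identify $\bar z$ with the constant profile. For random profiles, $\langle y,z\rangle=\frac1n\sum_iE[y_iz_i]$ and $\|z\|^2=\langle z,z\rangle$. The Euclidean norm is $|\cdot|$.

## 2 Information Design in Homogeneous Linear-Quadratic Games

### 2.1 The game

There are $n\ge2$ players with real actions and payoffs
$$u_i(a,\gamma)=-a_i^2-2h\sum_{j\ne i}a_ia_j+2\gamma_ia_i+d_i(a_{-i},\gamma),\qquad -\tfrac1{n-1}<h<1. \tag{1}$$
The state $\gamma$ has a prior $\psi$ with finite second moments. The prior is *exchangeable* if it is invariant under permutations of the players. The designer commits to a distribution of signals $(\omega_i)$ given $\gamma$, and player $i$ observes only $\omega_i$. Strategies are square integrable.

We multiply all actions by $1-h$ and set
$$c=\frac{1+(n-1)h}{1-h}\in(0,\infty).$$
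The game is supermodular ($h\le0$) exactly when $c\le1$. In the new units, the Bayesian Nash equilibrium (BNE) condition has the two equivalent forms
$$E[\gamma_i-c\bar a-\tilde a_i\mid\omega_i]=0,\qquad ca_i=E[\gamma_i-(1-c)\tilde a_i\mid\omega_i]. \tag{2}$$
This is the first-order condition for maximizing the strongly concave functional $W$ below over strategy profiles. Hence the BNE exists and is unique, as in [9]. Mean actions do not depend on the signals, so we take $E\gamma=0$.

### 2.2 Design objectives

Welfare and disagreement are
$$W=2\langle a,\gamma\rangle-c\|\bar a\|^2-\|\tilde a\|^2,\qquad D=\|\tilde a\|^2.$$
The objectives $F^W\bullet X$ and $F^C\bullet X$ of [1] equal $\frac n{1-h}W$ and $-\frac n{(1-h)^2}D$. Their combination with weights $1-\lambda$ and $\lambda<1$ is a positive multiple of
$$W-tD,\qquad t=\frac{\lambda}{(1-\lambda)(1-h)}.$$
The threshold condition of [1] is $t<1$.

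Let $A=\|\bar\gamma\|^2/c$ and $B=\|\tilde\gamma\|^2$. We assume $B>0$ throughout, that is, the state is not common. Completing squares gives
$$W=A+B-c\|\bar a-\bar\gamma/c\|^2-\|\tilde a-\tilde\gamma\|^2. \tag{3}$$
Full disclosure therefore maximizes welfare, with $(W,D)=(A+B,B)$. For an exchangeable prior, announcing only $\bar\gamma$ gives $(A,0)$. Public randomization makes the set of attainable pairs convex.

**Definition 1 (Frontier).** For $w\in[0,1]$, let $\Phi_\psi(w)$ be the infimum of $D/B$ over all information structures with $W\ge A+wB$.

**Remark 1.** Welfare here means the objective optimized in [1]. The literal sum of payoffs depends on the terms $d_i$. If they vanish, its equilibrium value is proportional to $W+(c-1)D$, so it too is determined by the pair $(W,D)$.

### 2.3 Preliminaries: public signals and Gaussian priors

Put $P=c\|\bar a\|^2$. Multiplying (2) by $a_i$ and averaging gives
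$$W=P+D=\langle\bar a,\bar\gamma\rangle+\langle\tilde a,\tilde\gamma\rangle\le\sqrt{AP}+\sqrt{BD}. \tag{4}$$
A public signal $\omega$ gives $\bar a=E[\bar\gamma\mid\omega]/c$, so $P\le A$ and $W\le A+D$. Public signals thus need $D/B\ge w$. For general signals, (4) gives $\Phi_\psi(w)\ge w^2$ when $A=0$.

Now let $\psi$ be exchangeable and Gaussian. Recommend
$$a_i=\alpha\bar\gamma/c+\beta\tilde\gamma_i+\eta,\qquad c\operatorname{var}(\eta)=A\alpha(1-\alpha)+B\beta(1-\beta)\ge0, \tag{5}$$
where $\eta$ is independent centered Gaussian noise. The residual $\gamma_i-c\bar a-\tilde a_i$ is uncorrelated with $a_i$, hence independent of it, so (2) holds. Taking $\alpha=1$ and $\beta=w$ shows that $\Phi_\psi(w)\le w^2$. This is our Gaussian benchmark.

**Proposition 1.** *If $0\le t<1$, then for every prior the optimal value of $W-tD$ is at most $1+\frac{t^2}{4(1-t)}$ times its full-disclosure value. Equality holds for exchangeable Gaussian priors with $A=(1-t)^2B$. If $t\ge1$, the ratio of the optimal value to the best public value is unbounded over exchangeable Gaussian priors.*

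*Proof.* For $t<1$, (4) gives
$$W-tD\le(2-t)\big(\sqrt{AP}+\sqrt{BD}\big)-(1-t)P-D\le\frac{(2-t)^2}{4(1-t)}\big(A+(1-t)B\big).$$
If $A=(1-t)^2B$, then $\alpha=\frac{2-t}{2(1-t)}$, $\beta=\frac{2-t}2$ and $\eta=0$ satisfy (5) and make both inequalities tight. For $t\ge1$, public signals give at most $A$, whereas $\alpha=1$ and $\beta=\frac1{2t}$ give $A+\frac B{4t}$. ∎

For an exchangeable Gaussian prior with $A>0$, full disclosure is suboptimal at every $t>0$. Indeed, (5) has a solution with $\beta=1-\varepsilon$, $\alpha=1+O(\varepsilon)$ and $\eta=0$. It lowers $D$ at first order in $\varepsilon$, and by (3) it lowers $W$ only at second order.

## 3 Agreement via Shared Decoys

Construction (5) relies on the independence of uncorrelated Gaussian variables. We replace it with one that needs only exchangeability. Define
$$\ell(p)=p+c(1-p),\qquad r(p)=\frac p{\ell(p)},\qquad x_k=r\Big(\frac1{k+1}\Big)=\frac1{1+ck}\quad(k\ge0).$$

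**Definition 2 (Shared decoys).** Fix a probability vector $(p_1,\dots,p_m)$.

1. The designer announces the empirical distribution of $\gamma_1,\dots,\gamma_n$.
2. It secretly draws $\eta_1,\dots,\eta_m$ independently from the empirical distribution of $\tilde\gamma_1,\dots,\tilde\gamma_n$. It also secretly draws an independent index $J$ with $\Pr(J=j)=p_j$.
3. Player $i$ receives the list $(z_{i1},\dots,z_{im})$, where $z_{iJ}=\tilde\gamma_i$ and $z_{ij}=\eta_j$ for $j\ne J$.

**Lemma 1.** *For an exchangeable prior, shared decoys give*
$$W=A+B\sum_jp_jr(p_j),\qquad D=B\sum_jp_jr(p_j)^2.$$

*Proof.* Condition on the announcement. By exchangeability, $\tilde\gamma_i$ has the same distribution as a decoy. Player $i$'s list is therefore independent of $J$.

Consider $a_i=\bar\gamma/c+\sum_jr(p_j)z_{ij}$. The decoys are common to all players, so $\tilde a_i=r(p_J)\tilde\gamma_i$. Hence
$$E[\gamma_i-(1-c)\tilde a_i\mid\omega_i]=\bar\gamma+\sum_jp_j\big(1-(1-c)r(p_j)\big)z_{ij}=ca_i,$$
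which is (2). The formulas follow from $W=\langle a,\gamma\rangle$ and $D=\|\tilde a\|^2$, because the decoys have mean zero given $\gamma$. ∎

Let $L$ be the polygon through the points $(x_k,x_k^2)$. That is, $L(0)=0$ and
$$L(w)=w^2+(x_k-w)(w-x_{k+1})\quad\text{for }x_{k+1}\le w\le x_k.$$
Let $U=L$ on $[0,x_1]$, and let
$$U(w)=w^2+\min\{1,1/c\}(1-w)(w-x_1)\quad\text{on }[x_1,1].$$
Thus $U\le L$, with equality everywhere when $c\le1$.

**Theorem 1.** *For every exchangeable prior and every $w\in[0,1]$, some information structure has $W=A+wB$ and $D=U(w)B$. In particular,*
$$\Phi_\psi(w)\le U(w)\le K(c)\,w^2,\qquad K(c)=1+\frac{c\min\{1,c\}}{4(1+c)}<\frac54.$$

*Proof.* Announcing $\bar\gamma$ handles $w=0$. By Lemma 1, $k+1$ equally likely positions give $(w,D/B)=(x_k,x_k^2)$. Public randomization then attains $L$.

For $c>1$, use two positions with probabilities $p$ and $p'=1-p$. Put $w=pr(p)+p'r(p')$ and $M=\ell(p)\ell(p')$. Direct calculation gives
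$$r(p)-r(p')=\frac{c(p-p')}M,\qquad 1-w=\frac{c(1+c)pp'}M,\qquad w-x_1=\frac{c^2(p-p')^2}{(1+c)M}.$$
It follows that
$$D/B-w^2=pp'\big(r(p)-r(p')\big)^2=(1-w)(w-x_1)/c.$$
As $p$ runs from $1/2$ to $1$, the value $w$ covers $[x_1,1]$. This attains $U$.

Finally, the maximum of $(x_k-w)(w-x_{k+1})/w^2$ is attained at the harmonic mean of $x_k$ and $x_{k+1}$. It equals
$$\frac{c^2}{4(1+ck)(1+c(k+1))}.$$
For $k=0$, this shows that the maximum of $U(w)/w^2$ on $[x_1,1]$ is $K(c)$. For $k\ge1$, the displayed quantity is at most $K(c)-1$. ∎

**Example (No interaction):** Let $h=0$. With ten equally likely positions, each player adds the average of its list to $\bar\gamma$. This recovers 10% of $B$ with 1% of the full-disclosure disagreement, for any exchangeable prior. A public signal with the same welfare has at least ten times as much disagreement.

## 4 Lower Bounds for General Information Structures

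Theorem 1 falls short of $w^2$ because the number of decoys is an integer. We now show that, for some priors, no information structure avoids such a loss. The first step separates the information structure from the strength of interaction.

**Lemma 2.** *Suppose $\bar\gamma=0$ and $B=1$. For each information structure, there is a probability measure $\mu$ on $[0,1]$, independent of $c$, such that*
$$W=\int r\,d\mu,\qquad D=\int r^2\,d\mu.$$

*Proof.* The maps $\Pi z=\tilde z$ and $(Qz)_i=E[z_i\mid\omega_i]$ are orthogonal projections for $\langle\cdot,\cdot\rangle$. Thus $R=\Pi Q\Pi$ is self-adjoint with spectrum in $[0,1]$. Let $\mu$ be its spectral measure at the unit vector $\gamma$.

Applying $\Pi$ to the second form of (2) gives $c\tilde a+(1-c)R\tilde a=R\gamma$. Since $\ell>0$ on $[0,1]$, we obtain $\tilde a=r(R)\gamma$. Now use $W=\langle\tilde a,\gamma\rangle$ and $D=\|\tilde a\|^2$. ∎

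### 4.1 Binary payoff states

For even $n$, let $\psi_0$ assign the state $+1$ to a uniformly random half of the players and $-1$ to the rest. Then $A=0$ and $B=1$.

**Lemma 3.** *Under $\psi_0$, the measure constructed in Lemma 2 satisfies*
$$\int(1-p)(1-2p)\,d\mu(p)\ge0.$$

*Proof.* Let $b=Q\gamma\in[-1,1]^n$, so that $\tilde b=R\gamma$. Then
$$\int(1-p)^2d\mu=\|\gamma-\tilde b\|^2,\qquad \int p(1-p)\,d\mu=\|b\|^2-\|\tilde b\|^2=\|\bar b\|^2.$$
We must show that the first quantity is at least the second.

Fix a realization. Let $b^\pm$ be the averages of $b_i$ over the players with $\gamma_i=\pm1$, and put $\delta=(b^+-b^-)/2$. Since $b^\pm=\bar b\pm\delta$ lie in $[-1,1]$, we have $|\bar b|\le1-\delta$. By the Cauchy–Schwarz inequality,
$$\frac1n\sum_i(\gamma_i-\tilde b_i)^2\ge\Big(\frac1n\sum_i\gamma_i(\gamma_i-\tilde b_i)\Big)^2=(1-\delta)^2\ge\bar b^2.$$
Taking expectations completes the proof. ∎

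**Theorem 2.** *Assume $n$ is even.*

*(a) If $h\le0$, then $\Phi_{\psi_0}=U$ on $[x_1,1]$. In particular, $\Phi_{\psi_0}(w)=K(c)w^2$ at $w=\frac2{2+c}$, so the constant in Theorem 1 is the best possible.*

*(b) If $h\ge0$, then $\Phi_{\psi_0}(w)\ge\frac98w^2$ at $w=\frac8{3(3+c)}$.*

*Proof.* (a) For $c\le1$, the function $\ell$ is nondecreasing, and $\ell(1/2)=(1+c)/2$. Considering $p\le1/2$ and $p\ge1/2$ separately gives
$$(1-r(p))(x_1-r(p))=\frac{c^2(1-p)(1-2p)}{(1+c)\ell(p)^2}\ge\frac{4c^2}{(1+c)^3}(1-p)(1-2p).$$
Lemmas 2 and 3 now yield
$$D\ge(1+x_1)W-x_1. \tag{6}$$
On $[x_1,1]$ we have $U(w)=(1+x_1)w-x_1$, so this matches Theorem 1.

(b) Let $y=r(3/4)=\frac3{3+c}$. Then
$$1-\frac{r(p)}y=\frac c{\ell(p)}\Big(1-\frac{4p}3\Big).$$
For $c\ge1$ we have $\ell\le c$, and therefore
$$\Big(1-\frac{r(p)}y\Big)^2\ge\Big(1-\frac{4p}3\Big)^2=\frac19+\frac89(1-p)(1-2p).$$
Integrating gives $D\ge2yW-\frac89y^2$. If $W\ge w=\frac89y$, then $D\ge\frac98w^2$. ∎

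### 4.2 Optimality of full disclosure

We next determine how much of the range $t<1$ in [1] survives when private signals are allowed.

**Theorem 3.** *Let*
$$t^*=\frac{1+c}{1+c+\max\{1,c\}}\in\Big(\frac12,\frac23\Big].$$
*If $t>t^*$, full disclosure fails to maximize $W-tD$ for every exchangeable prior with $B>0$. If $0\le t\le t^*$ and $n$ is even, it is optimal among all information structures for $\psi_0$.*

*Proof.* Theorem 1 attains the value $A+B(w-tU(w))$, which is the full-disclosure value at $w=1$. The left derivative of $U$ at $1$ is $1/t^*$. If $t>t^*$, a slightly smaller $w$ therefore does strictly better.

For the second claim, we show that $W-t^*D\le1-t^*$ under $\psi_0$. For $c\le1$, this is (6). For $c\ge1$, expansion gives
$$c^2(1-p)-p-(1-2p)\ell(p)^2=(c-1)p(1-p)\big[(c+3)p+(3c+1)(1-p)\big]\ge0.$$
Consequently,
$$(1-r(p))\Big(\frac c{1+c}-r(p)\Big)=\frac{c(1-p)\big(c^2(1-p)-p\big)}{(1+c)\ell(p)^2}\ge\frac c{1+c}(1-p)(1-2p).$$
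Integrating gives $D\ge\frac{1+2c}{1+c}W-\frac c{1+c}$, which is the required inequality.

A convex combination with $W\le1$ gives $W-tD\le1-t$ for all $t\in[0,t^*]$. Full disclosure attains this bound. ∎

In terms of the original weight, the threshold is $\lambda^*=\frac{(1-h)t^*}{1+(1-h)t^*}$. It is always strictly below the public threshold.

**Numerical example:** Take $n=4$ and the two values of $h$ used in [1, Fig. 4].

| $h$ | $c$ | Public threshold of [1] | $\lambda^*$ |
|---|---|---|---|
| $0.25$ | $7/3$ | $3/7\approx0.429$ | $15/49\approx0.306$ |
| $0.75$ | $13$ | $1/5$ | $7/61\approx0.115$ |

Between the two thresholds, full disclosure is the best public signal, yet a single shared decoy beats it for every exchangeable prior with $B>0$.

## 5 Large Populations

In this section, $c$ is fixed and $n\to\infty$, so that $h=\frac{c-1}{n+c-1}$.

### 5.1 Vector payoff states

Following [1, Remark 1], we allow vector actions and states, and read the products in (1) as inner products. Lemma 1 and Theorem 1 hold with the same proofs.

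Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. The *assignment prior* $\psi_n$ sets $\gamma_i=e_{\sigma(i)}$ for a uniformly random permutation $\sigma$. Each player is thus suited to a different, unknown task.

**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ with the following property. If $w\in[0,1]$, and either $c=1$ or $cw\le\varepsilon_0$, then*
$$\lim_{n\to\infty}\Phi_{\psi_n}(w)=L(w).$$

*Proof.* See Appendix A. ∎

In this range, $L(w)$ is the supremum of $\Phi_\psi(w)$ over all population sizes, dimensions and exchangeable priors. Randomizing between two consecutive numbers of decoys is then worst-case optimal. For every $c$, the range contains all but finitely many edges of the polygon. It contains the entire polygon if $c=1$ or $c\le\varepsilon_0$. Some restriction is needed, because $U<L$ inside the first edge when $c>1$.

### 5.2 Independent payoff states

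A distribution is *infinitely divisible* if, for every $k$, it is the distribution of a sum of $k$ i.i.d. variables. Such a prior allows, in effect, a fractional number of decoys. The next result shows that this is the only way to recover the whole Gaussian curve.

**Theorem 5.** *Let $F$ be a distribution on $\mathbb R$ with finite positive variance. Then $\Phi_{F^{\otimes n}}(w)\to w^2$ for every $w\in(0,1)$ if and only if $F$ is infinitely divisible.*

*Proof.* See Appendix B. ∎

Poisson and gamma states therefore have the Gaussian frontier in the limit, while no nondegenerate bounded distribution does.

## 6 Conclusions

For homogeneous games with exchangeable priors, private signals reduce the disagreement needed for a welfare share $w$ from $w$ to at most $\frac54w^2$. With an even number of players, a binary prior shows that our constant is sharp for $h\le0$, and that our threshold for full disclosure is sharp for every $h$.

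Two gaps remain. For $h>0$ and even $n$, we locate the best constant only between $9/8$ and $K(c)$. We also do not determine the worst-case frontier for scalar states below $x_1$, or for vector states outside the ranges of Theorems 2 and 4.

## Appendix

### A Proof of Theorem 4

Theorem 1 gives the upper bound, and the case $w=0$ is immediate. Choose $m\ge1$ with $x':=x_m\le w\le x:=x_{m-1}$, and put $q(z)=(z-x)(z-x')$. Since $A=0$ and $B=1-1/n$, it suffices to prove
$$D-(x+x')W+xx'\ge-o(1). \tag{7}$$
We take $n>m$. All $o(1)$ terms are uniform over information structures.

**Step 1: A random player.** We use the uncentered states $e_{\sigma(i)}$. This shifts all actions by the same constant, so (2) and $W=\langle\tilde a,\gamma\rangle$ still hold. Multiplying (2) by $a_i$ gives $\min\{1,c\}\|a\|^2\le\|a\|$, so $\|a\|$ is bounded in $n$.

Choose a player $I$ uniformly and independently. Write
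$$b=a_I,\qquad \xi=\bar a,\qquad J=\sigma(I),\qquad b^0=b-b_Je_J,\qquad v=b^0-\xi.$$
From here on, subscripts denote coordinates in $\mathbb R^n$. Given the state and all signals, $J$ is uniform. Hence
$$Ev_J^2=E\xi_J^2=E|\xi|^2/n=o(1). \tag{8}$$
Since $b-\xi=b_Je_J+v$, we have $W=Eb_J+o(1)$ and $D=Eb_J^2+E|v|^2+o(1)$. Thus (7) is equivalent to
$$Eq(b_J)+E|v|^2\ge-o(1). \tag{9}$$

**Step 2: The case $c=1$.** Here $b$ is the player's posterior distribution of $J$, so $Eq(b_J)=E\sum_jb_jq(b_j)$. Among the minimizers of $\sum_jb_jq(b_j)$ on the simplex, take one with smallest support.

When the sum of two coordinates is fixed, the objective is affine in their product. If two positive coordinates were unequal, their product could move in both directions, so the objective would not depend on it. We could then set one of them to zero, a contradiction. The minimizer is therefore uniform on some $k$ coordinates. Its value is $(\frac1k-\frac1m)(\frac1k-\frac1{m+1})\ge0$, which proves (9).

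**Step 3: Counting large coordinates.** Now assume $cw\le\varepsilon_0$. Put $\varepsilon=cx$ and $\Delta=x-x'=\varepsilon x'$. Since $\frac1{cx}=\frac1{cx'}-1$, we have $\varepsilon\le\varepsilon_0/(1-\varepsilon_0)$, and we may assume $\varepsilon\le1/20$. From $cmx'<1$ and $|1-c|x\le1$, we get
$$|1-c|\Delta\sqrt m\le cx'\sqrt m\le\sqrt\varepsilon. \tag{10}$$
For any bounded vector function $\phi$ of $b$, condition (2) gives
$$E\,T(\phi)=(1-c)E[\phi\cdot v],\qquad T(\phi):=\phi_J\big(1-(1-c)b_J\big)-c\,\phi\cdot b. \tag{11}$$

Fix $\tau\in[x'/4,x'/2]$, and let $\nu$ be the number of coordinates of $b$ exceeding $\tau$. Set $\phi^\tau_j=\rho/b_j$ on those coordinates and $\phi_j^\tau=0$ elsewhere, where
$$\rho=-\Delta x^2\ \text{ if }\nu\le m,\qquad \rho=\Delta x'^2\ \text{ if }\nu\ge m+1.$$
If $b_J>\tau$, then $T(\phi^\tau)=\rho(1/b_J-1/x_{\nu-1})$. There are three cases.

- If $b_J>\tau$ and $\nu\le m$, then
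$$q(b_J)-T(\phi^\tau)\ge q(b_J)+\Delta x^2\Big(\frac1{b_J}-\frac1x\Big)=(b_J-x)^2\Big(1+\frac\Delta{b_J}\Big).$$
- If $b_J>\tau$ and $\nu\ge m+1$, then $\Delta/b_J\le1/5$ and
$$q(b_J)-T(\phi^\tau)\ge q(b_J)-\Delta x'^2\Big(\frac1{b_J}-\frac1{x'}\Big)=(b_J-x')^2\Big(1-\frac\Delta{b_J}\Big).$$
- If $b_J\le\tau$, then $q(b_J)\ge x'^2/4$ and $T(\phi^\tau)=-\rho c\nu\le\varepsilon x^2\le x'^2/8$.

Let $\mathcal B$ be the event $b_J\le x'/2$. In each case, $q(b_J)-T(\phi^\tau)\ge\frac{x'^2}8\mathbf 1_{\mathcal B}$. Let $\phi$ be the average of $\phi^\tau$ over $\tau$ uniform on $[x'/4,x'/2]$. By (11),
$$Eq(b_J)\ge(1-c)E[\phi\cdot v]+\frac{x'^2}8\Pr(\mathcal B). \tag{12}$$

**Step 4: The interaction term.** We compare $\phi$ with a function of the average action. Below, $C$ denotes absolute constants.

Let $G$ be the distribution function of $\tau$. For $s\in[0,1]$, define $g(y,s)=0$ when $y\le x'/4$, and otherwise
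$$g(y,s)=\frac\Delta y\Big[x'^2G(y)-(x^2+x'^2)\big(G(y)-s\big)_+\Big].$$
This function is $C\Delta$-Lipschitz in $y$, is $C\Delta x'$-Lipschitz in $s$, and is bounded by $C\Delta x'$. Write $z_{(k)}$ for the $k$th largest coordinate of $z$. Then $\phi_j=g(b_j,G(b_{(m+1)}))$. Define also
$$\chi_j(z)=g\big(z_j,G(z_{(m)})\big).$$
We need three facts.

*(i) The map $\chi$ is $C\Delta\sqrt m$-Lipschitz.* Suppose $s=G(z_{(m)})\le s'=G(z'_{(m)})$, and note that $s'-s\le4|z-z'|/x'$. Replacing $s$ by $s'$ affects only coordinates with $G(z_j)>s$. There are fewer than $m$ of them, and each changes by at most $C\Delta|z-z'|$. Replacing $z$ by $z'$ then changes the vector by at most $C\Delta|z-z'|$.

*(ii) We have $|\phi-\phi_Je_J-\chi(b^0)|\le C\Delta x'\sqrt m\,\mathbf 1_{\mathcal B}$.* Outside $\mathcal B$, we have $G(b_J)=1$, so $G(b_{(m+1)})=G(b^0_{(m)})$ and the difference vanishes. On $\mathcal B$, a coordinate $j\ne J$ can differ only if $G(b_j)$ exceeds the smaller of these two values. At most $m$ coordinates do so.

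*(iii) We have $E[\chi(\xi)\cdot v]=o(1)$ and $E[\phi_Jv_J]=o(1)$.* Averaging over $I$ gives $E[\chi(\xi)\cdot(b-\xi)]=0$. Hence $E[\chi(\xi)\cdot v]=-E[b_J\chi_J(\xi)]$. Both claims follow from (8), since $|\chi_J(\xi)|\le C\Delta|\xi_J|$ and $\phi_J$ is bounded.

Since $b^0-\xi=v$, these facts and (10) give
$$\big|(1-c)E[\phi\cdot v]\big|\le C\sqrt\varepsilon\,\big(E|v|^2+x'^2\Pr(\mathcal B)\big)+o(1).$$
Choose $\varepsilon_0$ so that $C\sqrt\varepsilon\le1/8$. Then (12) implies (9). ∎

### B Proof of Theorem 5

Normalize $F$ to mean $0$ and variance $1$, and let $f$ be its characteristic function. Then $A\to0$ and $B\to1$. Since $P\le A+B$, inequality (4) gives $\liminf\Phi_{F^{\otimes n}}(w)\ge w^2$. For $w\in(0,1)$, put $s=\frac{1-w}{cw}$, which ranges over $(0,\infty)$.

**Sufficiency.** Let $\eta$ be independent of $\gamma$, with characteristic function $f^s$. It has mean $0$ and variance $s$. Send $\omega_j=\gamma_j+\eta$. For all real $\theta$,
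$$E\big[(s\gamma_j-\eta)e^{\mathrm i\theta\omega_j}\big]=-\mathrm i\big(sf'f^s-f\,(f^s)'\big)(\theta)=0.$$
Hence $E[s\gamma_j-\eta\mid\omega_j]=0$. The profile $b_j=w\omega_j$ has residual
$$\gamma_j-c\bar b-\tilde b_j=cw(s\gamma_j-\eta)+(1-c)w\bar\gamma.$$
Subtract the residual of the BNE $a$, multiply by $a_j-b_j$, and average. This gives
$$c\|\bar a-\bar b\|^2+\|\tilde a-\tilde b\|^2=(1-c)w\langle\bar\gamma,a-b\rangle,$$
so $\|a-b\|=O(n^{-1/2})$. Thus $W\to w$ and $D\to w^2$. Using the construction with any $w'\in(w,1)$ meets the constraint $W\ge A+wB$ for large $n$. Letting $w'\downarrow w$ proves convergence.

**Necessity.** Choose information structures with $W\ge A+wB$ and $D\to w^2$. By (4), we have $W\to w$, $\langle\tilde a,\tilde\gamma\rangle\to w$ and $P\to w-w^2$. Therefore $\|\tilde a-w\gamma\|\to0$, and $\eta_n=\bar a/w$ satisfies $E\eta_n^2\to s$.

Multiply (2) by $e^{\mathrm i\theta a_j/w}$ and average. By the Cauchy–Schwarz inequality, replacing $\tilde a$ by $w\gamma$ changes the result by $o(1)$. Hence
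$$\frac1n\sum_jE\big[(s\gamma_j-\eta_n)e^{\mathrm i\theta(\gamma_j+\eta_n)}\big]\to0.$$
The empirical averages of $e^{\mathrm i\theta\gamma_j}$ and $\gamma_je^{\mathrm i\theta\gamma_j}$ converge in $L^2$ to $f(\theta)$ and $-\mathrm if'(\theta)$. Along a subsequence, $\eta_n$ converges in distribution to a variable with characteristic function $g_s$ and second moment at most $s$. By uniform integrability, the derivatives of the characteristic functions converge too. We conclude that
$$sf'g_s=fg_s'.$$
Thus $g_s=f^s$ on the largest open interval around $0$ on which $f$ has no zero.

Suppose this interval had a finite endpoint $\theta_0$. Continuity would give $g_s(\theta_0)=0$ for every $s>0$. For small $s$, this contradicts $|1-g_s(\theta_0)|\le|\theta_0|\sqrt s$. So $f^s$ is a characteristic function on all of $\mathbb R$ for every $s>0$, and $F$ is infinitely divisible. ∎
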